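# A CHARACTERIZATION OF STRONGLY METRICALLY REGULAR DIFFERENTIAL GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cibulka, Dontchev, Krastanov and Veliov gave a pointwise sufficient condition for strong metric regularity of the initial value problem for a differential generalized equation (DGE) on a bounded interval. We obtain necessary and sufficient conditions in $W^{1,\infty}\times L^\infty$, and a formula for the modulus, for DGEs with a set-valued boundary condition on a bounded interval or the half-line. The single-valued data are $C^1$ uniformly in time; the set-valued data need only have closed graphs, measurable in time. Strong metric regularity forces the pointwise generalized equation to have a uniformly Lipschitz local inverse. Given such an inverse, the DGE on a bounded interval is strongly metrically regular exactly when every measurable selection of the Clarke Jacobian of the inverse passes a finite-dimensional boundary test. On the half-line the Jacobians are collected over a small ball, and each selection must also generate an exponential dichotomy. On a bounded interval the same conditions characterize strong metric regularity in $C^1\times C$, provided that the data and the reference control are continuous and the set-valued term is time-independent with locally path-connected graph. For the Pontryagin system of a free-endpoint problem with a polyhedral control set, the boundary test reduces to a one-parameter family of linear problems.

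**Key Words.** differential generalized equation, strong metric regularity, boundary value problem, generalized Jacobian, exponential dichotomy, optimal control.

**AMS Subject Classification (2020):** 49K40, 49J53, 49J52, 34B15, 34D09.

## 1. Introduction.

Let $I$ be a bounded interval $[0,T]$ or the half-line $[0,\infty)$; in the second case we write $T=\infty$. For $x:I\to\mathbb R^m$ put $e(x)=(x(0),x(T))$ if $T<\infty$ and $e(x)=x(0)$ if $T=\infty$. Thus $e(x)\in\mathbb R^l$ with $l=2m$ or $l=m$. We study the problem of finding $x\in W^{1,\infty}(I,\mathbb R^m)$ and $u\in L^\infty(I,\mathbb R^n)$ such that

$$\dot x(t)=g(t,x(t),u(t))\quad\text{for a.e. }t\in I,\tag{1}$$

$$f(t,x(t),u(t))+F(t,u(t))\ni0\quad\text{for a.e. }t\in I,\tag{2}$$

$$\Lambda(e(x))\ni0.\tag{3}$$

The following assumptions hold throughout. The functions $g$ and $f$, with values in $\mathbb R^m$ and $\mathbb R^d$, are measurable in $t$ and differentiable in $(x,u)$. On bounded sets of $(x,u)$, they and their derivatives are bounded and uniformly continuous in $(x,u)$, uniformly in $t$. The graph of $F(t,\cdot):\mathbb R^n\rightrightarrows\mathbb R^d$ is closed and depends measurably on $t$. The graph of $\Lambda:\mathbb R^l\rightrightarrows\mathbb R^k$ is closed.

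Systems of the form (1)–(2) were named *differential generalized equations* by Cibulka, Dontchev, Krastanov and Veliov [3]. When $F$ is the normal cone mapping $N_U$ of a closed convex set $U$, they are differential variational inequalities [18]. Relation (3) covers initial, periodic and two-point conditions, as well as complementarity conditions at the endpoints. The Pontryagin system of optimal control is an instance with two-point conditions.

Finite-dimensional spaces carry the Euclidean norm. The norm in $W^{1,\infty}$ and in $C^1$ is $\max\{\|x\|_\infty,\|\dot x\|_\infty\}$, and products involving function spaces carry the maximum norm. We write $\mathbb B_a(\xi)$ for a closed ball and $\mathbb B_a=\mathbb B_a(0)$. The graph, closure and convex hull are denoted by gph, cl and co. The facts about measurable selections that we use are in [1, Chapter III].

Let $\mathcal F$ be a set-valued mapping between Banach spaces and let $\bar\eta\in\mathcal F(\bar\xi)$. It is *strongly metrically regular*, or briefly *strongly regular*, at $\bar\xi$ for $\bar\eta$ if $\mathcal F^{-1}(\cdot)\cap\mathbb B_a(\bar\xi)$ is a Lipschitz function on $\mathbb B_b(\bar\eta)$ for some $a,b>0$. This property goes back to Robinson [20] and depends only on the graph near $(\bar\xi,\bar\eta)$. We call $\mathcal F$ *$\kappa$-injective* if
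$$\|\xi-\xi'\|\le\kappa\|\eta-\eta'\|$$
for all $(\xi,\eta),(\xi',\eta')\in\operatorname{gph}\mathcal F$ near $(\bar\xi,\bar\eta)$. For a strongly regular mapping, the infimum of such $\kappa$ is the *modulus* $\operatorname{reg}\mathcal F$. We shall use the following perturbation theorem [9, Theorems 5F.1 and 5G.3], see also [3, Theorem 10].

**Theorem 1.** *Let $\mathcal F^{-1}(\cdot)\cap\mathbb B_a(\bar\xi)$ be a $\kappa$-Lipschitz function on $\mathbb B_b(\bar\eta)$. Let $\mu>0$, $\kappa\mu<1$, $\kappa'>\kappa/(1-\kappa\mu)$, and let $\alpha,\beta>0$ satisfy $2\alpha\le a$, $2\mu\alpha+2\beta\le b$ and $2\kappa'\beta\le\alpha$. If $h$ is $\mu$-Lipschitz on $\mathbb B_{2\alpha}(\bar\xi)$ and $\|h(\bar\xi)\|\le\beta$, then $(h+\mathcal F)^{-1}(\cdot)\cap\mathbb B_\alpha(\bar\xi)$ is a $\kappa'$-Lipschitz function on $\mathbb B_\beta(\bar\eta)$.*

*In particular, let $\mathcal F$ be strongly regular with $\operatorname{reg}\mathcal F\le\kappa<1/\mu$, and let $h$ be $\mu$-Lipschitz near $\bar\xi$ with $h(\bar\xi)=0$. Then $h+\mathcal F$ is strongly regular with modulus at most $\kappa/(1-\kappa\mu)$.*

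Fix a solution $(\bar x,\bar u)$ of (1)–(3). Put $X=W^{1,\infty}\times L^\infty$ and $Y=L^\infty\times L^\infty\times\mathbb R^k$, and define $M:X\rightrightarrows Y$ by

$$M(x,u)=\begin{pmatrix}\dot x-g(\cdot,x,u)\\ f(\cdot,x,u)+F(\cdot,u)\\ \Lambda(e(x))\end{pmatrix},\tag{4}$$

where the second row stands for the set of its $L^\infty$ selections. Regularity of $M$ always refers to $(\bar x,\bar u)$ and $0$. For the shifted and linearized mappings below, the reference point is the origin. The central result of [3] is the following.

**Theorem 2** ([3, Theorem 17]). *Let $T<\infty$, let $f,g,F$ be independent of $t$, let $f,g$ be of class $C^2$, and let $\Lambda(e(x))=x_0-x(0)$. Suppose that $\bar u$ is everywhere defined and bounded, and that*

$$\begin{gathered}\text{for each }(t,u)\in\operatorname{cl}\operatorname{gph}\bar u\text{ the mapping}\\ v\mapsto\mathcal W_{t,u}(v):=f(\bar x(t),u)+D_uf(\bar x(t),u)(v-u)+F(v)\\ \text{is strongly regular at }u\text{ for }0.\end{gathered}\tag{5}$$

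*Then $M$ is strongly regular. If $\bar u$ is continuous, then $M$ is also strongly regular as a mapping from $C^1\times C$ to $C\times C\times\mathbb R^m$.*

Theorem 2 is only a sufficient condition. Its proof uses Grönwall's lemma, which confines it to initial conditions and bounded intervals. Our aim is to replace it by an equivalence for the whole class (1)–(3).

The closest other work known to us is the following. Uniformity of pointwise regularity over compact sets was studied further in [4]. Generalized Jacobians of flows were estimated through linear differential inclusions by Clarke [5, Section 7.4]. Pang and Stewart [19] used such inclusions to obtain sufficient conditions for Lipschitz stability of boundary value problems for differential variational inequalities. Sufficient conditions for strong regularity in terms of families of partial linearizations are given in [11] and [2]. These conditions descend from Clarke's inverse function theorem [5, Section 7.1], whose hypothesis is not necessary even for piecewise linear maps of the plane, by an example of Kummer [14].

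We show that for DGEs a condition of Clarke's type is necessary as well. Its sufficiency for smooth boundary conditions and $T<\infty$ is close to [5] and [19]. To our knowledge, the necessity, the formula for the modulus, and the treatment of set-valued boundary conditions and of the half-line are new.

Section 2 shows that strong regularity of $M$ implies uniform pointwise strong regularity. Section 3 contains the main result, Theorem 10, and derives from it the converse of the first assertion of Theorem 2. Section 4 treats the second assertion. For $T<\infty$, continuous data, continuous $\bar u$, and a time-independent $F$ with locally path-connected graph, the two choices of spaces give the same property and the same modulus. Section 5 applies the criterion to extremals of free-endpoint optimal control problems with polyhedral control sets.

## 2. Pointwise regularity.

Let $\bar f(t),A(t),B(t),H(t),E(t)$ be the values of $f,D_xg,D_ug,D_xf,D_uf$ at $(t,\bar x(t),\bar u(t))$. Let $\nu\ge1$ bound the $L^\infty$ norms of the four matrix functions. Put
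$$\mathcal G_t(v)=\bar f(t)+E(t)v+F(t,\bar u(t)+v),\qquad\Lambda_0(\zeta)=\Lambda(e(\bar x)+\zeta),$$
and

$$\mathcal M(z,v)=\begin{pmatrix}\dot z-Az-Bv\\ Hz+\mathcal G(v)\\ \Lambda_0(e(z))\end{pmatrix}.\tag{6}$$

The mappings $M(\bar x+z,\bar u+v)$ and $\mathcal M(z,v)$ differ by a function that vanishes at the origin and has arbitrarily small Lipschitz constant near it. By Theorem 1, $M$ is strongly regular if and only if $\mathcal M$ is, and then their moduli agree.

We need a way to absorb weakly small changes of the control into the state. Let $T_0=T$ if $T<\infty$, and let $T_0$ be any positive number otherwise. For $v\in L^\infty$ vanishing outside $[0,T_0]$, put
$$(Zv)(t)=\int_0^tBv\,d\tau-\frac t{T_0}\int_0^{T_0}Bv\,d\tau\quad(t\le T_0),\qquad (Zv)(t)=0\quad(t>T_0).$$
Then $Zv\in W^{1,\infty}$ and $e(Zv)=0$. If such functions $v_i$ converge weak\* to zero, the primitives of $Bv_i$ converge uniformly to zero. Hence

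$$\|Zv_i\|_\infty\to0\quad\text{and}\quad\Big\|\frac d{dt}Zv_i-Bv_i\Big\|_\infty\to0.\tag{7}$$

The pointwise condition of our characterization is the following:

$$\begin{gathered}\text{there are }a,b>0\text{ and }\lambda\ge1\text{ such that, for a.e. }t\in I,\\ s_t(\cdot):=\mathcal G_t^{-1}(\cdot)\cap\mathbb B_a\text{ is a }\lambda\text{-Lipschitz function on }\mathbb B_b.\end{gathered}\tag{8}$$

**Theorem 3.** *If $M$ is strongly regular, then (8) holds.*

*Proof.* Let $\mathcal M^{-1}(\cdot)\cap\mathbb B_\alpha$ be a $\kappa$-Lipschitz function on $\mathbb B_\beta$, with $\kappa\ge1$. Put $a=\alpha/(2\nu)$ and
$$\Sigma(t)=\operatorname{gph}\mathcal G_t\cap(\mathbb B_a\times\mathbb B_{\beta/2}).$$
These sets are compact, depend measurably on $t$, and contain the origin for a.e. $t$. We first show that, for a.e. $t$,

$$\|v^1-v^2\|\le\kappa\|y^1-y^2\|\quad\text{for all }(v^1,y^1),(v^2,y^2)\in\Sigma(t).\tag{9}$$

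By the Castaing representation, it suffices to prove this for two measurable selections $(v^j,y^j)$ of $\Sigma$. If it fails, there are numbers $\rho<\rho'$ and a bounded set of positive measure on which $\kappa\|y^1-y^2\|\le\rho$ and $\|v^1-v^2\|\ge\rho'$. Let $\chi_i$ be the indicators of subsets of this set whose measures are positive and tend to zero. By (7),
$$(0,\chi_iy^j,0)+o(1)\in\mathcal M\big(Z(\chi_iv^j),\chi_iv^j\big),\qquad j=1,2,$$
where $o(1)$ refers to the norm of $Y$. For large $i$ the arguments lie in $\mathbb B_\alpha$ and the values lie in $\mathbb B_\beta$. Thus $\rho'\le\rho+o(1)$, a contradiction.

Let $\Sigma_2(t)$ be the projection of $\Sigma(t)$ onto the second factor. Choose $b>0$ with $\kappa b\le a$ and $(1+\nu\kappa)b\le\beta/2$, and fix $y\in\mathbb B_b$. Suppose that $\operatorname{dist}(y,\Sigma_2(t))\ge\rho>0$ on a bounded set of positive measure. Choose decreasing subsets $S_i$ of this set, with indicators $\chi_i$, whose measures are positive and tend to zero.

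There are $(z_i,v_i)\in\mathcal M^{-1}(0,\chi_iy,0)$ of norm at most $\kappa b$. With $y_i=\chi_iy-Hz_i$ we have $(v_i(t),y_i(t))\in\Sigma(t)$ a.e. Along a subsequence, $z_i$ converges locally uniformly to some $z$, and then $y_i\to-Hz$ a.e. By (9), $v_i$ converges a.e. to some $v$. Dominated convergence and closedness of the graphs give $0\in\mathcal M(z,v)$, and $\|(z,v)\|\le\kappa b\le\alpha$. Local uniqueness yields $z=0$. However,
$$\rho\le\|y-y_i(t)\|\le\nu\|z_i(t)\|\quad\text{for a.e. }t\in S_i,$$
which contradicts the locally uniform convergence.

Hence $y\in\Sigma_2(t)$ a.e. Using a countable dense set of points $y$, we obtain $\mathbb B_b\subset\Sigma_2(t)$ for a.e. $t$. Together with (9), this is (8) with $\lambda=\kappa$. ∎

Suppose that (8) holds. Call a family $\sigma=(\sigma_t)$ of functions $\mathbb B_b\to\mathbb R^n$ *admissible* if it is measurable in $t$ and, for a.e. $t$, the function $\sigma_t$ is $\lambda$-Lipschitz with $\sigma_t(0)=0$. The family $s$ is admissible. We write $\sigma(y)$ for $t\mapsto\sigma_t(y(t))$. For $0<\delta<b$ put
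$$\partial_\delta\sigma_t=\operatorname{cl}\operatorname{co}\{D\sigma_t(y)\mid\|y\|<\delta,\ \sigma_t\text{ is differentiable at }y\}.$$
The intersection $\partial_0\sigma_t$ of these sets is the Clarke Jacobian of $\sigma_t$ at $0$. For $0\le\delta<b$, let $\mathcal J_\delta(\sigma)$ be the set of measurable selections of $t\mapsto\partial_\delta\sigma_t$, and abbreviate
$$\mathcal J_\delta:=\mathcal J_\delta(s).$$

**Lemma 4.** *Let $\sigma$ be admissible and $0<\delta<b$.*

(a) *The sets $\mathcal J_\delta(\sigma)$ and $\mathcal J_0(\sigma)$ are nonempty, convex and sequentially weak\* compact.*

(b) *If $\|y\|_\infty<\delta$ and $\|y'\|_\infty<\delta$, then $\sigma(y)-\sigma(y')=J(y-y')$ for some $J\in\mathcal J_\delta(\sigma)$.*

(c) *For each $J\in\mathcal J_\delta(\sigma)$ there are measurable functions $y_i$ on $[0,T_0]$ such that, a.e., $\|y_i(t)\|<\delta$ and $\sigma_t$ is differentiable at $y_i(t)$, and $D\sigma(y_i)\to J$ weak\* on $[0,T_0]$.*

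*Proof.* The set of pairs $(t,y)$ of differentiability is product measurable, and $D\sigma_t(y)$ is measurable on it, since both are described by countably many difference quotients. By Rademacher's theorem and the projection theorem, $t\mapsto\partial_\delta\sigma_t$ is measurable with nonempty compact convex values bounded by $\lambda$. Its selections form a nonempty bounded convex set that is closed in $L^2_{\rm loc}$. This gives (a) for $\delta>0$, and for $\delta=0$ by intersection.

Part (b) follows from the mean value inclusion $\sigma_t(y)-\sigma_t(y')\in\partial_\delta\sigma_t\,(y-y')$ of [5, Proposition 2.6.5] and measurable selection.

For (c), take an interval $I'\subset[0,T_0]$. Consider all integrals $\int_{I'}D\sigma(y)\,dt$, where $y$ is measurable and $y(t)$ is a point of differentiability with $\|y(t)\|<\delta$. By Lyapunov's convexity theorem they form a convex set. By measurable selection, its support function is the integral over $I'$ of the support functions of $\partial_\delta\sigma_t$. Its closure therefore contains $\int_{I'}J\,dt$.

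Divide $[0,T_0]$ into $i$ equal intervals and approximate the integral of $J$ within $i^{-2}$ on each. The resulting functions $D\sigma(y_i)$ are uniformly bounded and their primitives converge to that of $J$. This implies weak\* convergence. ∎

## 3. Strong metric regularity.

In Lemmas 5–9 we assume (8). For an admissible $\sigma$, define $M_\sigma:X\rightrightarrows Y$ by declaring that $(r,q,c)\in M_\sigma(z,v)$ if $\|q-Hz\|_\infty\le b$ and

$$\dot z=Az+Bv+r,\qquad v=\sigma(q-Hz),\qquad c\in\Lambda_0(e(z)).\tag{10}$$

The graphs of $M_s$ and $\mathcal M$ coincide near the origin. Each $J\in\mathcal J_\delta$, viewed as a family of linear maps, is admissible and so defines a mapping $M_J$. In $M_J$ everything except the boundary condition is linear.

Let $\mathcal K$ be the paratingent cone to $\operatorname{gph}\Lambda_0$ at the origin. It consists of all limits of $(\omega_i'-\omega_i)/\tau_i$, where $\omega_i,\omega_i'\to0$ in $\operatorname{gph}\Lambda_0$ and $\tau_i\downarrow0$. It is a closed cone. Let $\kappa(J)\in[0,\infty]$ be the least constant $\kappa$ such that

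$$\|(z,Jw)\|\le\kappa\,\|(\dot z-Az-BJw,\ w+Hz,\ c)\|\tag{11}$$

for all $z\in W^{1,\infty}$, $w\in L^\infty$ and $c$ with $(e(z),c)\in\mathcal K$. Put $\kappa_\delta=\sup\{\kappa(J)\mid J\in\mathcal J_\delta\}$. We also fix a linear right inverse $e^+:\mathbb R^l\to W^{1,\infty}$ of $e$.

The first lemma is the reason why the convexified Jacobians give a necessary condition. Rapid switching of the base point produces any selection $J$ in the weak\* limit, and $Z$ makes the resulting error small in norm.

**Lemma 5.** *If $\sigma$ is admissible and $M_\sigma$ is $\kappa$-injective, then there is $\delta>0$ such that $\kappa(J)\le\kappa$ for all $J\in\mathcal J_\delta(\sigma)$.*

*Proof.* Let the inequality of $\kappa$-injectivity hold for points of the graph of norm less than $\alpha$. Choose $\delta\in(0,b)$ with $\nu\lambda\delta<\alpha$. Fix $J\in\mathcal J_\delta(\sigma)$ and $(z,w,c)$ as in (11). Assume first that $w$ vanishes outside $[0,T_0]$, which is no restriction if $T<\infty$.

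Choose $(\zeta_i,c_i),(\zeta_i',c_i')\to0$ in $\operatorname{gph}\Lambda_0$ and $\tau_i\downarrow0$ with
$$(\zeta_i'-\zeta_i,\ c_i'-c_i)/\tau_i\to(e(z),c).$$
Take $y_i$ from Lemma 4(c), extended by zero. For fixed $i$, dominated convergence gives $(\sigma(y_i+\tau w)-\sigma(y_i))/\tau\to D\sigma(y_i)w$ in $L^1(0,T_0)$ as $\tau\downarrow0$. Keeping the $y_i$ and passing to a subsequence of $(\zeta_i,c_i,\zeta_i',c_i',\tau_i)$, we may therefore assume that the uniformly bounded functions
$$v_i:=\frac{\sigma(y_i+\tau_iw)-\sigma(y_i)}{\tau_i}$$
converge weak\* to $Jw$. Put
$$z_i=z+e^+\Big(\frac{\zeta_i'-\zeta_i}{\tau_i}-e(z)\Big)+Z(v_i-Jw).$$
Then $\zeta_i+\tau_ie(z_i)=\zeta_i'$. By (7), $z_i\to z$ and $\dot z_i-Bv_i\to\dot z-BJw$ in the norm of $L^\infty$.

Any triple $(\tilde z,\tilde y,\tilde c)$ with $\|\tilde y\|_\infty\le b$ and $\tilde c\in\Lambda_0(e(\tilde z))$ generates the point
$$\Big((\tilde z,\sigma(\tilde y)),\ (\dot{\tilde z}-A\tilde z-B\sigma(\tilde y),\ \tilde y+H\tilde z,\ \tilde c)\Big)\in\operatorname{gph}M_\sigma.$$
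The points generated by $(e^+\zeta_i,y_i,c_i)$ and $(e^+\zeta_i+\tau_iz_i,\ y_i+\tau_iw,\ c_i')$ have norms at most $\nu\lambda\delta+o(1)$. Comparing them and dividing by $\tau_i$, we obtain, for large $i$,
$$\|(z_i,v_i)\|\le\kappa\,\big\|\big(\dot z_i-Az_i-Bv_i,\ w+Hz_i,\ (c_i'-c_i)/\tau_i\big)\big\|.$$
The right side converges to the right side of (11). Since $(z_i,\dot z_i,v_i)\to(z,\dot z,Jw)$ weak\*, lower semicontinuity of the norm gives (11).

Now let $T=\infty$ and let $w$ be arbitrary. Apply the case just proved to $(\chi z,\chi w,c)$, where $\chi(t)=\max\{0,1-t/T_0\}$. This increases the right side of (11) by at most $\kappa\|z\|_\infty/T_0$. As $T_0\to\infty$, the functions $\chi z$, $\frac d{dt}(\chi z)$ and $\chi Jw$ converge a.e. to $z$, $\dot z$ and $Jw$, and (11) follows. ∎

**Lemma 6.** *If $\sigma$ is admissible, $\delta>0$ and $\sup\{\kappa(J)\mid J\in\mathcal J_\delta(\sigma)\}<\kappa$, then $M_\sigma$ is $\kappa$-injective.*

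*Proof.* Denote the supremum by $\kappa'$ and let $\varepsilon>0$. For all $\omega,\omega'\in\operatorname{gph}\Lambda_0$ close enough to the origin,
$$\operatorname{dist}(\omega-\omega',\mathcal K)\le\varepsilon\|\omega-\omega'\|.$$
Otherwise a sequence of normalized differences would converge to a point outside $\mathcal K$, contrary to the definition of $\mathcal K$.

Let $((z,v),(r,q,c))$ be the difference of two points of $\operatorname{gph}M_\sigma$ close enough to the origin, and put $w=q-Hz$. By Lemma 4(b), $v=Jw$ for some $J\in\mathcal J_\delta(\sigma)$. Choose $(\zeta',c')$ of norm at most $\varepsilon\|(e(z),c)\|$ with $(e(z)+\zeta',c+c')\in\mathcal K$. Inequality (11) for $(z+e^+\zeta',w,c+c')$ gives
$$\|(z,v)\|\le\kappa'\|(r,q,c)\|+C_0\varepsilon(\|z\|_\infty+\|c\|),$$
where $C_0$ depends only on $\kappa'$, $\nu$ and $e^+$. A sufficiently small $\varepsilon$ yields the claim. ∎

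These two lemmas concern uniqueness and estimates. Existence of solutions is transferred by the classical method of continuity.

**Lemma 7.** *Let $\delta>0$, $\kappa_\delta<\infty$ and $J\in\mathcal J_\delta$. Then $M_s$ is strongly regular if and only if $M_J$ is.*

*Proof.* For $\theta\in[0,1]$ put $\sigma^\theta=(1-\theta)J+\theta s$. By convexity, $\mathcal J_\delta(\sigma^\theta)\subset\mathcal J_\delta$. By Lemma 6, every $M_{\sigma^\theta}$ is $\kappa$-injective with $\kappa=\kappa_\delta+1$. Near the origin define
$$\mathcal N_\theta(z,q)=\big(\dot z-Az-B\sigma^\theta(q-Hz),\ q,\ \Lambda_0(e(z))\big).$$
In (10), $v$ is a Lipschitz function of $(z,q)$ vanishing at the origin. Hence $\mathcal N_\theta$ is strongly regular exactly when $M_{\sigma^\theta}$ is, and in that case $\operatorname{reg}\mathcal N_\theta\le\kappa$.

The mappings $\mathcal N_\theta$ and $\mathcal N_{\theta'}$ differ by a function that vanishes at the origin and has Lipschitz constant at most $2\lambda\nu(1+\nu)|\theta-\theta'|$. By Theorem 1, strong regularity passes from $\theta$ to $\theta'$ whenever this number is less than $1/\kappa$. Finitely many such steps lead from either end of $[0,1]$ to the other. ∎

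Put $A_J=A-BJH$ and $L_Jz=\dot z-A_Jz$. We show next that no uniformity with respect to $J$ has to be assumed.

**Lemma 8.** (a) *If $T<\infty$ and $\kappa(J)<\infty$ for every $J\in\mathcal J_0$, then $\kappa_\delta<\infty$ for some $\delta>0$.*

(b) *If $T=\infty$, $\delta>0$ and $\kappa(J)<\infty$ for every $J\in\mathcal J_\delta$, then $\kappa_\delta<\infty$.*

*Proof.* Let $\hat\kappa(J)$ be the least constant in

$$\|z\|_\infty\le\hat\kappa\max\{\|L_Jz\|_\infty,\|c\|\}\quad\text{whenever }(e(z),c)\in\mathcal K.\tag{12}$$

Taking $w=-Hz$ in (11) gives $\hat\kappa(J)\le\kappa(J)$. Conversely, if $(r,q,c)$ is the triple on the right of (11), then $L_Jz=r+BJq$, $Jw=J(q-Hz)$ and $\dot z=Az+BJw+r$. Hence $\kappa(J)\le C_0(1+\hat\kappa(J))$, with $C_0$ depending only on $\nu$ and $\lambda$.

If the conclusion fails, there are therefore $J_i$, $z_i$ and $c_i$ with
$$\|z_i\|_\infty=1,\qquad\|L_{J_i}z_i\|_\infty\to0,\qquad c_i\to0,\qquad(e(z_i),c_i)\in\mathcal K.$$
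Here $J_i\in\mathcal J_{\delta_i}$, with $\delta_i\downarrow0$ in case (a) and $\delta_i=\delta$ in case (b). Along a subsequence, $z_i\to z$ locally uniformly and $J_i\to J$ weak\*, where $J\in\mathcal J_0$ in case (a) and $J\in\mathcal J_\delta$ in case (b). Passing to the limit in the integrated equation gives $L_Jz=0$. Moreover $z\in W^{1,\infty}$ and $(e(z),0)\in\mathcal K$, so $z=0$ by (12). In case (a) this contradicts $\|z_i\|_\infty=1$.

In case (b), choose $t_i$ with $\|z_i(t_i)\|\ge1/2$. Then $t_i\to\infty$, and we may assume $t_{i+1}>3t_i>0$. The intervals $I_i=[t_i/2,3t_i/2]$ are disjoint. Define $J^*=J_i$ on $I_i$ and $J^*=J$ elsewhere, so that $J^*\in\mathcal J_\delta$. For $\chi_i(t)=\max\{0,1-2|t-t_i|/t_i\}$ we have
$$e(\chi_iz_i)=0,\qquad\|\chi_iz_i\|_\infty\ge\tfrac12,\qquad\|L_{J^*}(\chi_iz_i)\|_\infty\le\|L_{J_i}z_i\|_\infty+\frac2{t_i}\to0.$$
This contradicts (12) for $J^*$. ∎

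It remains to describe strong regularity of a single $M_J$. Let $\Phi_J$ be the fundamental matrix of

$$\dot z=\big(A(t)-B(t)J(t)H(t)\big)z,\tag{13}$$

with $\Phi_J(0)=\mathrm{Id}$. For $T=\infty$, this equation has an *exponential dichotomy* if there are a projection $P$ and constants $C_0,\varepsilon>0$ such that, for $t\ge\tau\ge0$,
$$\|\Phi_J(t)P\Phi_J(\tau)^{-1}\|+\|\Phi_J(\tau)(\mathrm{Id}-P)\Phi_J(t)^{-1}\|\le C_0\exp(-\varepsilon(t-\tau)).$$
Perron's theorem states that, for bounded measurable coefficients, this holds if and only if $L_J:W^{1,\infty}\to L^\infty$ is surjective; see [15] and [6, Lecture 3].

For $T<\infty$ put $\Pi_J(\zeta_0,\zeta_1)=\zeta_1-\Phi_J(T)\zeta_0$. For $T=\infty$ let $\Pi_J$ be the quotient map of $\mathbb R^m$ by the subspace of initial values of bounded solutions of (13). In both cases $\Pi_J$ is a linear surjection with kernel $e(\ker L_J)$. Define the finite-dimensional mapping

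$$\Lambda_J(\zeta)=\big(\Pi_J\zeta,\ \Lambda_0(\zeta)\big),\qquad\zeta\in\mathbb R^l.\tag{14}$$

**Lemma 9.** *The mapping $M_J$ is strongly regular if and only if $\Lambda_J$ is strongly regular and, when $T=\infty$, equation (13) has an exponential dichotomy.*

*Proof.* For $\sigma=J$, system (10) reads $L_Jz=r+BJq$, $c\in\Lambda_0(e(z))$, $v=J(q-Hz)$. So $M_J$ is strongly regular exactly when $\mathcal L(z):=(L_Jz,\Lambda_0(e(z)))$ is. This requires $L_J$ to be surjective, which is automatic for $T<\infty$ and equivalent to the dichotomy for $T=\infty$.

Assume that $L_J$ is surjective. By the open mapping theorem, $\Theta(L_Jz):=\Pi_Je(z)$ defines a bounded linear surjection $\Theta$ from $L^\infty$ onto the range of $\Pi_J$. By the same theorem, $z\mapsto(L_Jz,e(z))$ is an isomorphism of $W^{1,\infty}$ onto $\{(r,\zeta)\mid\Pi_J\zeta=\Theta r\}$. Under this isomorphism, $\mathcal L^{-1}(r,c)$ corresponds to $\{r\}\times\Lambda_J^{-1}(\Theta r,c)$. Since $\Theta$ has a bounded linear right inverse, $\mathcal L$ is strongly regular if and only if $\Lambda_J$ is. ∎

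We can now state the main result. Only the standing assumptions of Section 1 are required.

**Theorem 10.** (a) *Let $T<\infty$. The mapping $M$ is strongly regular at $(\bar x,\bar u)$ for $0$ if and only if (8) holds and, for every measurable selection $J$ of the Clarke Jacobians $\partial_0s_t$, the mapping*
$$(\zeta_0,\zeta_1)\mapsto\big(\zeta_1-\Phi_J(T)\zeta_0,\ \Lambda(\bar x(0)+\zeta_0,\bar x(T)+\zeta_1)\big)$$
*is strongly regular at $0$ for $0$.*

(b) *Let $T=\infty$. The mapping $M$ is strongly regular at $(\bar x,\bar u)$ for $0$ if and only if (8) holds and there is $\delta>0$ such that, for every $J\in\mathcal J_\delta$, equation (13) has an exponential dichotomy and the mapping (14) is strongly regular at $0$ for $0$.*

(c) *In either case, if $M$ is strongly regular, then so is $M_J$ for all $J\in\mathcal J_\delta$ and small $\delta>0$, with $\operatorname{reg}M_J=\kappa(J)$, and*

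$$\operatorname{reg}M=\lim_{\delta\downarrow0}\ \sup_{J\in\mathcal J_\delta}\operatorname{reg}M_J.\tag{15}$$

*Proof.* Let $M$ be strongly regular. Then (8) holds by Theorem 3, and $M_s$ is strongly regular with the same modulus as $M$. Lemma 5 gives $\kappa_\delta<\infty$ for some $\delta>0$. By Lemma 7, $M_J$ is strongly regular for every $J\in\mathcal J_\delta$. Lemma 9 yields the conditions in (a) and (b).

Conversely, suppose that these conditions hold. By Lemma 9, each of the mappings $M_J$ concerned is strongly regular. Lemma 5 with $\sigma=J$ gives $\kappa(J)<\infty$ for each of them. By Lemma 8, $\kappa_\delta<\infty$ for some $\delta>0$. Lemma 7, applied with any $J\in\mathcal J_0$, shows that $M_s$, and hence $M$, is strongly regular.

Finally, Lemmas 5 and 6 show that
$$\operatorname{reg}M_\sigma=\lim_{\delta\downarrow0}\ \sup_{J\in\mathcal J_\delta(\sigma)}\kappa(J)$$
whenever $M_\sigma$ is strongly regular. Taking $\sigma=J$ and $\sigma=s$ proves (c). ∎

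**Corollary 11.** (a) *Let $T<\infty$ and let $\Lambda:\mathbb R^{2m}\to\mathbb R^m$ be a $C^1$ function with partial derivatives $\Psi_0,\Psi_1$ at $e(\bar x)$. Then $M$ is strongly regular if and only if (8) holds and $\det(\Psi_0+\Psi_1\Phi_J(T))\ne0$ for all $J\in\mathcal J_0$.*

(b) *Let $T=\infty$ and $\Lambda(\zeta)=x_0-\zeta$. Then $M$ is strongly regular if and only if (8) holds and, for some $\delta>0$, every equation (13) with $J\in\mathcal J_\delta$ is exponentially stable, that is, has a dichotomy with $P=\mathrm{Id}$.*

*Proof.* By Theorem 1, a $C^1$ function is strongly regular exactly when its derivative is bijective. Apply this to (14). In (b), bijectivity means that $\Pi_J$ has zero-dimensional range, that is, all solutions of (13) are bounded. ∎

**Corollary 12.** *Let $T,f,g,F,\Lambda$ be as in Theorem 2. Then $M$ is strongly regular if and only if $\bar u$ has a bounded representative satisfying (5).*

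*Proof.* Sufficiency is Theorem 2. If $M$ is strongly regular, there is a set $I'$ of full measure on which $\bar u$ is bounded and (2) and (8) hold. The closure $\Sigma$ of $\{(t,\bar u(t))\mid t\in I'\}$ is compact and projects onto $[0,T]$. Redefine $\bar u$ outside $I'$ so that its graph lies in $\Sigma$. Then $\operatorname{cl}\operatorname{gph}\bar u=\Sigma$.

Let $(t,u)\in\Sigma$ be the limit of $(t_i,u_i)$, where $t_i\in I'$ and $u_i=\bar u(t_i)$. Closedness of $\operatorname{gph}F$ gives $0\in\mathcal W_{t,u}(u)$. The mappings $\mathcal W_{t,u}$ and $\mathcal W_{t_i,u_i}$ differ by an affine function whose coefficients tend to zero. By (8) and Theorem 1, there are $\alpha,\beta>0$ such that $\mathcal W_{t,u}^{-1}(\cdot)\cap\mathbb B_\alpha(u_i)$ is a Lipschitz function on $\mathbb B_\beta$ for all large $i$. Eventually $\mathbb B_\alpha(u_i)$ is a neighborhood of $u$, which proves (5). ∎

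**Remark 3.1.** Time-dependent selections are needed even at an equilibrium of an autonomous system. On $[0,1]$ consider the zero solution of
$$\dot x_1=0,\quad\dot x_2=u,\quad\dot x_3=x_2,\qquad u-x_1+N_{\mathbb R_+}(u)\ni0,$$
$$x_2(0)=x_3(0)=0,\qquad x_1(0)-4x_2(1)+8x_3(1)=0.$$
Here $s_t(y)=\max\{y,0\}$, so (8) holds and $\partial_0s_t=[0,1]$. The shooting map, which sends $x(0)=\xi$ to the left sides of the boundary conditions, is the linear isomorphism $\xi\mapsto(\xi_2,\xi_3,\xi_1+4\xi_2+8\xi_3)$. Up to sign, the determinant in Corollary 11(a) is
$$1+8\int_0^1\big(\tfrac12-t\big)J(t)\,dt.$$
It equals $1$ for every constant $J$, but vanishes for the indicator of $[1/2,1]$. Hence $M$ is not strongly regular.

**Remark 3.2.** One cannot take $\delta=0$ in Theorem 10(b). Consider the zero solution of
$$\dot x=-x+u,\qquad u-x+\exp(-t)+N_{\mathbb R_+}(u)\ni0,\qquad x(0)=0.$$
Now $s_t(y)=\max\{y-\exp(-t),0\}$ and $A_J=J-1$. The set $\mathcal J_0=\{0\}$ gives an exponentially stable equation. For every $\delta>0$, however, $\mathcal J_\delta$ contains a function equal to $1$ for all large $t$, and then (13) has no dichotomy.

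**Remark 3.3.** The boundary mapping cannot be replaced by its Clarke Jacobian. Take $T<\infty$, $g=0$, $f=u$, $F=0$ and $\Lambda(e(x))=\psi(x(0))$. Let $\psi$ be Kummer's piecewise linear homeomorphism of the plane whose Clarke Jacobian at the origin contains the zero matrix [14]. Then $M$ is strongly regular at the zero solution.

Two ingredients of the above proofs have a long history. Convexification by rapid switching is the basis of relaxation in control theory; for its effect on normal cones in Lebesgue spaces see [16]. The use of weakly compact families of linear boundary value problems, as in Lemma 8(a), goes back at least to Opial [17].

## 4. Regularity in spaces of continuous functions.

In this section we assume that

$$\begin{gathered}T<\infty,\quad F\text{ is independent of }t,\quad\bar u\text{ is continuous, and}\\ f,g\text{ and their derivatives in }(x,u)\text{ are jointly continuous.}\end{gathered}\tag{16}$$

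Let $M^c$ and $\mathcal M^c$ denote (4) and (6) as mappings from $C^1\times C$ to $C\times C\times\mathbb R^k$. As before, they are strongly regular simultaneously and have the same modulus. Put
$$\Gamma=\operatorname{gph}F,\qquad\bar\gamma(t)=(\bar u(t),-\bar f(t)),\qquad\pi_t(v,w)=E(t)v+w.$$
Then $\bar\gamma$ is a continuous path in $\Gamma$. The points $(v,y)\in\operatorname{gph}\mathcal G_t$ correspond bijectively to the points $\gamma\in\Gamma$ through

$$\gamma=\bar\gamma(t)+(v,\ y-E(t)v),\qquad y=\pi_t(\gamma-\bar\gamma(t)).\tag{17}$$

**Lemma 13.** *Under (16) and (8), there is $b'>0$ such that $s_t(y)$ agrees, for a.e. $t$, with a continuous function on $[0,T]\times\mathbb B_{b'}$.*

*Proof.* Put $b'=\min\{b/2,a/(2\lambda)\}$. Let $t,t'$ be times at which (8) holds, let $y'\in\mathbb B_{b'}$, and put $v'=s_{t'}(y')$. Let $(v,y)\in\operatorname{gph}\mathcal G_t$ correspond to the same point of $\Gamma$ as $(v',y')\in\operatorname{gph}\mathcal G_{t'}$. By (17), $v-v'$ and $y-y'$ tend to zero uniformly as $t-t'\to0$. For small $|t-t'|$ we thus have $v=s_t(y)$, and
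$$\|s_{t'}(y')-s_t(y')\|\le\|v'-v\|+\lambda\|y-y'\|.$$
So $s$ is uniformly continuous on a dense subset of $[0,T]\times\mathbb B_{b'}$ and extends continuously. ∎

The indicator functions used in Theorem 3 are not available now. We replace them by fast excursions along paths in $\Gamma$.

**Lemma 14.** *Assume (16). If $\Gamma$ is locally path-connected and $M^c$ is strongly regular, then (8) holds.*

*Proof.* Let $(\mathcal M^c)^{-1}(\cdot)\cap\mathbb B_\alpha$ be a $\kappa$-Lipschitz function on $\mathbb B_\beta$.

*Step 1.* We claim that there are $\rho,\kappa_1>0$ such that

$$\max\|p^1-p^2\|\le\kappa_1\max\|\pi_{t_0}(p^1-p^2)\|\tag{18}$$

for every $t_0\in[0,T]$ and all paths $p^1,p^2:[0,1]\to\Gamma\cap\mathbb B_\rho(\bar\gamma(t_0))$ starting at $\bar\gamma(t_0)$.

Let $[t_i,t_i']\subset I$ be nondegenerate intervals containing $t_0$ and shrinking to it. Define a path $\gamma_i^j$ equal to $\bar\gamma$ outside $[t_i,t_i']$. On the four quarters of that interval it follows, in turn, $\bar\gamma$ from $t_i$ to $t_0$, the path $p^j$, the path $p^j$ backwards, and $\bar\gamma$ from $t_0$ to $t_i'$, each with affine time scaling. Let $v_i^j$ be the first component of $\gamma_i^j-\bar\gamma$. By (7),
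$$\big(0,\ \pi_{(\cdot)}(\gamma_i^j-\bar\gamma),\ 0\big)+o(1)\in\mathcal M^c(Zv_i^j,v_i^j).$$
If $\rho$ is small, independently of $t_0$, the arguments and values lie in $\mathbb B_\alpha$ and $\mathbb B_\beta$ for large $i$. In the limit, the Lipschitz estimate bounds the first component of $p^1-p^2$ by $\kappa\max\|\pi_{t_0}(p^1-p^2)\|$. Since $w=\pi_{t_0}(v,w)-E(t_0)v$, the claim follows.

By local path-connectedness and compactness of $\bar\gamma([0,T])$, there is $\rho'\in(0,\rho)$ such that, for each $t_0$, every point of
$$\Gamma_{t_0}:=\Gamma\cap\mathbb B_{\rho'}(\bar\gamma(t_0))$$
can be joined to $\bar\gamma(t_0)$ within $\Gamma\cap\mathbb B_\rho(\bar\gamma(t_0))$. By prefixing a common path, we see that (18) holds for any two paths in $\Gamma_{t_0}$ with the same starting point. Taking one of them constant gives $\operatorname{diam}p\le\kappa_1\operatorname{diam}\pi_{t_0}p$ for every path $p$ in $\Gamma_{t_0}$.

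*Step 2.* We claim that there is $b_0>0$ such that, for all $t_0\in(0,T)$ and $y\in\mathbb B_{b_0}$, some path $p_y$ in $\Gamma_{t_0}$ starts at $\bar\gamma(t_0)$ and satisfies $\pi_{t_0}(p_y(\tau)-\bar\gamma(t_0))=\tau y$ for $\tau\in[0,1]$.

Put $q_i(t)=\max\{0,1-i|t-t_0|\}\,y$, and take $(z_i,v_i)\in(\mathcal M^c)^{-1}(0,q_i,0)$ of norm at most $\kappa b_0$. Let $\gamma_i$ be the path in $\Gamma$ corresponding to $(v_i,q_i-Hz_i)$ through (17). We choose $b_0\le\beta$ so small, independently of $t_0$, that $\kappa b_0\le\alpha$ and $\|\gamma_i-\bar\gamma\|_\infty\le\rho'/2$.

On every sufficiently short interval $[t,t']$ the path $\gamma_i$ lies in $\Gamma_t$, and
$$\pi_t\gamma_i(\tau)=q_i(\tau)+(\pi_t-\pi_\tau)\gamma_i(\tau)+\pi_\tau\bar\gamma(\tau)-H(\tau)z_i(\tau).$$
The functions $z_i$ are uniformly Lipschitz, so Step 1 gives

$$\|\gamma_i(t')-\gamma_i(t)\|\le\kappa_1\operatorname{diam}q_i([t,t'])+\omega(t'-t),\tag{19}$$

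with a modulus of continuity $\omega$ independent of $i$. By the Arzelà–Ascoli theorem, along a subsequence $z_i\to z$ uniformly, $\gamma_i\to\gamma$ locally uniformly on $I\setminus\{t_0\}$, and $\gamma_i(t_0+\tau/i)\to p(\tau)$ uniformly for $\tau\in[-1,1]$. By (19), the one-sided limits of $\gamma$ at $t_0$ are $p(-1)$ and $p(1)$. The path $p$ lies in $\Gamma_{t_0}$ and
$$\pi_{t_0}(p(\tau)-\bar\gamma(t_0))=(1-|\tau|)y-H(t_0)z(t_0).$$

The paths $\tau\mapsto p(\tau)$ and $\tau\mapsto p(-\tau)$ on $[0,1]$ have the same starting point and the same projection. By (18) they coincide, so $p(1)=p(-1)$ and $\gamma$ extends continuously to $t_0$. If $v$ is the first component of $\gamma-\bar\gamma$, then $0\in\mathcal M^c(z,v)$ and $\|(z,v)\|\le\alpha$. Hence $z=0$, $v=0$ and $\gamma=\bar\gamma$. The path $p_y(\tau)=p(\tau-1)$ has the required properties.

*Step 3.* Fix $t_0\in(0,T)$ and put $\phi(y)=p_y(1)\in\Gamma_{t_0}$. By (18), $\phi$ is $\kappa_1$-Lipschitz on $\mathbb B_{b_0}$ and $\phi(0)=\bar\gamma(t_0)$. Also $\pi_{t_0}(\phi(y)-\bar\gamma(t_0))=y$.

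As in Step 1, there is $\rho''>0$, independent of $t_0$, with the following property. Each point of $\Gamma\cap\mathbb B_{\rho''}(\bar\gamma(t_0))$ is the end of a path $p$ in $\Gamma_{t_0}$ that starts at $\bar\gamma(t_0)$ and for which $y(\tau):=\pi_{t_0}(p(\tau)-\bar\gamma(t_0))$ stays in $\mathbb B_{b_0}$. By (18), $p=\phi\circ y$. In view of (17), the graph of $\mathcal G_{t_0}^{-1}$ therefore agrees with the graph of the first component of $\phi-\bar\gamma(t_0)$ in a neighborhood of the origin independent of $t_0$. This gives (8). ∎

**Theorem 15.** *Assume (16). If $M$ is strongly regular, then so is $M^c$. If $\operatorname{gph}F$ is locally path-connected, the converse holds as well and the moduli agree. In that case Theorem 10(a) characterizes strong regularity of $M^c$, and (15) gives its modulus.*

*Proof.* Let $M$ be strongly regular. For small continuous data, the local solution of (10) with $\sigma=s$ has a continuous control by Theorem 3 and Lemma 13. Its state is then of class $C^1$. So $M^c$ is strongly regular and $\operatorname{reg}M^c\le\operatorname{reg}M$.

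Conversely, let $M^c$ be strongly regular, let $\Gamma$ be locally path-connected, and take $\kappa>\operatorname{reg}M^c$. By Lemmas 14 and 13, (8) holds and we may take $s$ continuous. For $(r,q)\in L^\infty$, extended by zero, let $(r_i,q_i)(t)$ be its average over $[t-1/i,t+1/i]$. These functions are continuous and converge a.e. to $(r,q)$. The averaging is linear and does not increase the norm.

For small $(r,q,c)$, the solutions in $C^1\times C$ for the data $(r_i,q_i,c)$ have norm at most $\kappa\|(r,q,c)\|$. Along a subsequence their states converge uniformly, and then their controls converge a.e. by (10). The limit belongs to $M_s^{-1}(r,q,c)$ and satisfies the same bound.

It remains to show that $M_s$ is $\kappa$-injective. Let $((z,v),(r,q,c))\in\operatorname{gph}M_s$ be near the origin. Put $v_i=s(q_i-Hz)$, and define $z_i\in C^1$ and a constant vector $d_i$ by
$$\dot z_i=Az+Bv_i+r_i+d_i,\qquad e(z_i)=e(z).$$
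By dominated convergence, $d_i\to0$, $z_i\to z$ uniformly, and $(\dot z_i,v_i)\to(\dot z,v)$ a.e. Moreover
$$(r_i,q_i,c)+o(1)\in\mathcal M^c(z_i,v_i).$$
Up to $o(1)$, the norms of these points are bounded by a fixed multiple of the norm of the original point. Apply this construction to two points of the graph, use the $\kappa$-injectivity of $\mathcal M^c$, and pass to the limit. Thus $M$ is strongly regular and $\operatorname{reg}M\le\kappa$. ∎

**Remark 4.1.** The graph of a maximal monotone mapping on $\mathbb R^n$ is homeomorphic to $\mathbb R^n$ by Minty's theorem. Hence, under (16), the equivalence holds for every differential variational inequality over a fixed closed convex set.

The connectedness assumption cannot be dropped. Let $\operatorname{gph}F$ be the diagonal of $\mathbb R^2$ together with the points $(0,1/j)$, $j=1,2,\dots$ On $[0,2]$ consider $\dot x=1$, $x(0)=-1$, $-x+F(u)\ni0$, with $\bar u(t)=\bar x(t)=t-1$. No nonconstant path in $\operatorname{gph}F$ meets an isolated point, so $M^c$ is strongly regular. Condition (8) fails near $t=1$, so $M$ is not.

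## 5. Regularity in optimal control.

Let $T<\infty$ and consider the problem

$$\text{minimize }\ \varphi(y(T))+\int_0^TL(y,u)\,dt\quad\text{subject to}\quad\dot y=g_0(y,u),\ \ y(0)=y_0,\ \ u(t)\in U,\tag{20}$$

where $\varphi,L,g_0$ are of class $C^2$ and $U\subset\mathbb R^n$ is a convex polyhedron. With the Hamiltonian $\mathcal H=L+p^\top g_0$, the first-order optimality system is

$$\begin{aligned}\dot y&=g_0(y,u),&y(0)&=y_0,\\ \dot p&=-\nabla_y\mathcal H(y,p,u),&p(T)&=\nabla\varphi(y(T)),\\ 0&\in\nabla_u\mathcal H(y,p,u)+N_U(u).\end{aligned}\tag{21}$$

This is a DGE with state $x=(y,p)$. Let $(\bar y,\bar p,\bar u)$ be any solution of it; neither optimality nor strict complementarity is assumed. Along this solution put $A_0=D_yg_0$, $B_0=D_ug_0$, $Q=D_{yy}\mathcal H$, $S=D_y\nabla_u\mathcal H$ and $R=D_{uu}\mathcal H$, and put $G=D^2\varphi(\bar y(T))$. The homogeneous boundary value problem associated with (13) is

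$$\begin{aligned}\dot y&=A_0y+B_0v,&y(0)&=0,\\ \dot p&=-Qy-A_0^\top p-S^\top v,&p(T)&=Gy(T),\\ v&=-J(Sy+B_0^\top p).\end{aligned}\tag{22}$$

Let $K(t)$ be the critical cone, consisting of the vectors tangent to $U$ at $\bar u(t)$ and orthogonal to $\nabla_u\mathcal H$ there. For a face $\Omega$ of $K(t)$, let the columns of $V_\Omega$ be an orthonormal basis of its span. Whenever the inverse exists, put
$$J_\Omega=V_\Omega\big(V_\Omega^\top R(t)V_\Omega\big)^{-1}V_\Omega^\top,$$
with $J_{\{0\}}=0$. Let $J^-(t)$ and $J^+(t)$ be the matrices corresponding to the smallest face $K(t)\cap(-K(t))$ and the largest face $K(t)$. The proof below shows that they exist a.e. under (8).

**Theorem 16.** *The mapping (4) associated with (21) is strongly regular at $(\bar y,\bar p,\bar u)$ for $0$ if and only if (8) holds and, for every $\theta\in[0,1]$, problem (22) with $J=(1-\theta)J^-+\theta J^+$ has only the zero solution.*

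*Proof.* By Corollary 11(a), we may assume (8). We must then show that the stated condition holds if and only if (22) has only the zero solution for every $J\in\mathcal J_0$.

Fix a time at which (8) holds. By the reduction lemma [9, Lemma 2E.4], the graphs of $\mathcal G_t$ and $R+N_K$ agree near the origin. The latter graph is a cone, so $(R+N_K)^{-1}$ is a Lipschitz function on all of $\mathbb R^n$. Robinson's homeomorphism theorem [21] says that this holds exactly when the determinants $\det(V_\Omega^\top RV_\Omega)$ have the same nonzero sign for all faces $\Omega$, the empty determinant being $1$.

The function $(R+N_K)^{-1}$ equals $J_\Omega$ on the full-dimensional cone $R\Omega+(K^\circ\cap\Omega^\perp)$, where $K^\circ$ is the polar cone. These cones cover $\mathbb R^n$. Hence $\partial_0s_t$ is the convex hull of the matrices $J_\Omega$.

If $\Omega\subset\Omega'$ are faces whose dimensions differ by one, block inversion gives
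$$J_{\Omega'}-J_\Omega=\frac{\det(V_\Omega^\top RV_\Omega)}{\det(V_{\Omega'}^\top RV_{\Omega'})}\,\xi\xi^\top$$
for some vector $\xi$. This matrix is positive semidefinite. Every face lies on a chain of such steps from the smallest face to the largest. Consequently every $J\in\mathcal J_0$ is symmetric and satisfies $J^-\le J\le J^+$ a.e. in the semidefinite order. The cone $K(t)$ takes finitely many values, each on a measurable set, so $J^\pm\in\mathcal J_0$. Since $\mathcal J_0$ is convex, the stated condition is necessary.

To prove sufficiency, for $v\in L^2$ solve the first two lines of (22) and put $\mathcal Tv=Sy+B_0^\top p$. The operator $\mathcal T$ is compact on $L^2$. It is self-adjoint, because integration by parts gives
$$\langle\mathcal Tv,\tilde v\rangle=y(T)^\top G\tilde y(T)+\int_0^T\big(y^\top Q\tilde y+v^\top S\tilde y+\tilde v^\top Sy\big)\,dt,$$
where $\tilde y$ corresponds to $\tilde v$. Problem (22) has only the zero solution exactly when $\mathrm{Id}+J\mathcal T$ is injective.

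By the hypothesis for $\theta=0$ and the Fredholm alternative, $W=\mathrm{Id}+J^-\mathcal T$ is invertible. Since $W^*\mathcal T=\mathcal TW$, the compact operator $\mathcal T_1=\mathcal TW^{-1}$ is self-adjoint. For $J\in\mathcal J_0$ and $\Delta=J-J^-$ we have
$$\mathrm{Id}+J\mathcal T=(\mathrm{Id}+\Delta\mathcal T_1)W.$$
This operator is injective if and only if $\mathrm{Id}+\Delta^{1/2}\mathcal T_1\Delta^{1/2}$ is.

Put $\Delta_+=J^+-J^-$. The hypothesis for $\theta\in(0,1]$ says that $\mathcal T_2=\Delta_+^{1/2}\mathcal T_1\Delta_+^{1/2}$ has no eigenvalue in $(-\infty,-1]$. Thus $\mathcal T_2\ge-(1-\varepsilon)\mathrm{Id}$ for some $\varepsilon\in(0,1)$. Since $0\le\Delta\le\Delta_+$, Douglas's lemma [10] gives $\Delta^{1/2}=\Delta_+^{1/2}\mathcal V$ for an operator $\mathcal V$ of norm at most one. Therefore
$$\mathrm{Id}+\Delta^{1/2}\mathcal T_1\Delta^{1/2}=\mathrm{Id}+\mathcal V^*\mathcal T_2\mathcal V\ge\varepsilon\,\mathrm{Id},$$
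which proves injectivity for every $J\in\mathcal J_0$. ∎

Strong regularity of the optimality system is derived from coercivity in [7] and [3, Theorem 19]. The characterization of Dontchev and Malanowski [8] concerns locally optimal solutions, and [13] surveys later work. Theorem 16 applies to arbitrary extremals. Its reduction to two extreme faces is modeled on the inertia and Schur complement arguments for stationary points of nonlinear programs in [12].

**An example.** Let $\mu>0$ and $T=\pi/2$, and consider the zero extremal of
$$\text{minimize }\ \frac12\int_0^T(u_1^2+u_2^2-\mu y^2)\,dt\quad\text{subject to}\quad\dot y=u_1+u_2,\ \ y(0)=0,\ \ u_2\ge0.$$
Here $s_t$ is the projection onto $\mathbb R\times\mathbb R_+$, so (8) holds. Strict complementarity fails at every time, and $(1-\theta)J^-+\theta J^+=\operatorname{diag}(1,\theta)$. Problem (22) becomes
$$\ddot y+(1+\theta)\mu y=0,\qquad y(0)=\dot y(\pi/2)=0.$$
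By Theorem 16, the optimality mapping is strongly regular exactly when $[\mu,2\mu]$ contains no square of an odd integer.

Coercivity holds only for $\mu<1/2$. For $\mu=3/4$ the problems with $\theta=0$ and $\theta=1$ are both nonsingular, yet strong regularity fails. For $\mu=2$ the mapping is strongly regular, although the extremal is not a local minimizer: the feasible controls $u_1=u_2=\varepsilon\cos t$, $\varepsilon>0$, have negative cost.
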